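\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{The Optimal Learning Rate in Binary Hierarchies with Ternary Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a hierarchy of agents can decide between two hypotheses when its messages are not restricted to one bit. Consider a balanced binary tree in which every message takes at most three values. Its $N$ leaves make conditionally independent and identically distributed measurements, whose two laws are distinct and have finite Kullback--Leibler divergences. We prove that the smallest error probability at the root is $\exp(-\Theta(N^{\log_{16}7}))$, where $\log_{16}7=0.7018\ldots$. A strategy of period four attains this rate, and the converse covers all rules, including randomized and agent-dependent ones. We also consider myopic Bayesian agents with fixed utilities and finitely many actions on $M$-ary trees, with bounded log-likelihood ratios at the leaves. We give an upper bound on their learning exponent that does not depend on the number of actions, and an example with three actions that attains it. On the binary tree the bound is $0.6942\ldots$, the binary logarithm of the golden ratio. Such agents therefore learn strictly more slowly than cooperating agents with three symbols.
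\end{abstract}

\section{Introduction}

We consider a network of agents, arranged as an $M$-ary tree, that has to decide between two hypotheses. The $N$ agents at the leaves make measurements. Every other agent hears only from its $M$ subordinates, and every message belongs to an alphabet of size $\D$. We are interested in the error probability $P_N$ at the root, and specifically in the \emph{learning exponent}, the power of $N$ at which $\log P_N^{-1}$ grows. What is the largest exponent that a given alphabet allows? Is it reached by agents who care only about their own decisions? These questions concern two kinds of behavior.
\begin{itemize}
\item Cooperating agents: The rules are designed jointly to make $P_N$ small.
\item Myopic Bayesian agents: Each agent takes the action that maximizes its own expected utility, and its supervisor observes that action.
\end{itemize}
On the binary tree with binary messages, both kinds of agents reach the optimal exponent $1/2$. In this paper we find the optimal exponent for the next case, $(M,\D)=(2,3)$, and show that there the two kinds of behavior give different answers.

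\subsection{Related Work}

\subsubsection{Binary Messages}
Trees of bounded height admit exponentially small error probabilities~\cite{Tay}. For the binary tree, Zhang \emph{et al.}~\cite{Binary} show that the unit-threshold likelihood-ratio test has exponent $1/2$. Kanoria and Montanari~\cite{KM} prove that no strategy on the $M$-ary tree has exponent above $\log_M\frac{M+1}{2}$. Their proof bounds the product of the logarithms of the two error probabilities, a quantity reminiscent of the length--width product of Moore and Shannon~\cite{MS}. Zhang, Chong, Pezeshki, Moran, and Howard~\cite{ZCPMH} show that myopic Bayesian agents attain this exponent when $M$ is odd and the leaves are sufficiently accurate. For even $M$, they show that breaking ties in alternating directions is better than breaking them at random.

\subsubsection{Non-binary Messages}
The scheme proposed in~\cite{ZCPMH} counts votes exactly until the alphabet is exhausted, reduces the count to one bit, and starts again. For $(M,\D)=(2,3)$ it achieves the exponent $\log_4\sqrt6=0.646\ldots$, and no choice of the one-bit reductions takes it beyond $\log_4(5/2)=0.660\ldots$ \cite[Theorems 9 and 6]{ZCPMH}.

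Kanoria and Montanari~\cite{KM} quantize the sum of the incoming messages in the same way at every agent, and guarantee the exponent $\log_M(M-M/\D)$ for sufficiently accurate leaves. They also prove a converse for strategies in which all relay agents use one rule, subject to irreducibility assumptions. For $(M,\D)=(2,3)$ their two bounds are $0.415\ldots$ and $0.792\ldots$. They ask for the optimal exponent as a function of $M$ and $\D$, and for the limits of agent-dependent rules when $\D\ge3$. We answer both questions for $(M,\D)=(2,3)$.

\subsection{Contributions}

Our results are as follows.
\begin{itemize}
\item[1)] For $(M,\D)=(2,3)$ and any two distinct measurement laws, we construct a strategy with
\[
\log P_N^{-1}=\Omega(N^{\log_{16}7}).
\]
After a bounded number of initial levels, its rules repeat with period four. It combines the thresholding of sums from~\cite{KM} with the idea of alternation from~\cite{ZCPMH}.

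\item[2)] If the measurement laws have finite Kullback--Leibler divergences, we prove that every strategy for $(M,\D)=(2,3)$ satisfies
\[
\log P_N^{-1}=O(N^{\log_{16}7}).
\]
This is our main result. We represent a ternary message by an L-shaped planar region, whose area extends the product used in~\cite{KM}. Fusion then becomes the problem of covering rectangles by two such regions. We exhibit a family of regions that fusion preserves up to a factor $\sqrt7$ in area. Certifying a periodic optimum by an invariant family is in the spirit of methods for the joint spectral radius~\cite{GP}.

\item[3)] For every $M\ge 2$, we consider myopic Bayesian agents with finitely many actions, whose utilities come from a fixed finite list. If the measurements have bounded log-likelihood ratio, their exponent is at most $\log_M\lambda_M$, where
\begin{equation}
\lambda_M=\begin{cases}(M+1)/2,& M\text{ odd},\\ \big(M+\sqrt{M^2+8M}\big)/4,& M\text{ even}.\end{cases}
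\label{eq:lambda}
\end{equation}
For accurate symmetric measurements, agents who may guess or abstain attain this bound. Since $\lambda_2<7^{1/4}$, the optimality of myopic behavior found in~\cite{ZCPMH} does not extend to ternary messages on the binary tree.
\end{itemize}

\section{Problem Formulation}

The hypotheses $H_0$ and $H_1$ have prior probabilities $\pi_0,\pi_1>0$ and induce probability measures $\PP_0$ and $\PP_1$. The agents form an $M$-ary tree whose $N$ leaves are at level $0$ and whose root is at level $\log_MN$. Only the leaves make measurements. Under $H_h$ the measurements are independent with a common law $Q_h$, which does not depend on $N$. We assume throughout that $Q_0\ne Q_1$.

Each leaf maps its measurement to a message. Each \emph{relay} agent, meaning an agent other than a leaf or the root, maps the $M$ messages of its children to a new message. Messages take at most $\D$ values. The root decides between the hypotheses with Type I and Type II error probabilities $\alpha$ and $\beta$, and we set $P_N=\pi_0\alpha+\pi_1\beta$.

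A \emph{strategy} specifies all these maps. They may vary with the agent and with $N$, and they may use private randomization. Logarithms are to base $2$. We write
\[
K=\max\{D_{\rm KL}(Q_0\|Q_1),\,D_{\rm KL}(Q_1\|Q_0)\}.
\]
This number is finite for Gaussian measurements, and for the binary leaf decisions of~\cite{ZCPMH} when their error probabilities lie in $(0,1)$. In Sections~\ref{sec:ach} and~\ref{sec:opt} we take $(M,\D)=(2,3)$.

\section{Error Probability Bounds: A Strategy of Period Four}
\label{sec:ach}

In this section, we first describe the effect of one fusion step and then iterate it. The alphabet is $\{0,1,2\}$. For $1\le i<j\le4$, an agent using \emph{rule $(i,j)$} adds its two inputs. It sends $0$ if the sum is less than $i$, sends $2$ if the sum is at least $j$, and sends $1$ otherwise.

Let $\kappa\ge1$ and $0<\epsilon<1$. We say that a message $u$ has \emph{profile} $(a,A,b,B)$ with constants $(\kappa,\epsilon)$ if
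\[
\PP_0(u\ge1)\le\kappa\epsilon^a,\quad \PP_0(u=2)\le\kappa\epsilon^A,\quad
\PP_1(u\le1)\le\kappa\epsilon^b,\quad \PP_1(u=0)\le\kappa\epsilon^B.
\]
Define
\[
f_1(a,A)=a,\quad f_2(a,A)=\min\{2a,A\},\quad f_3(a,A)=a+A,\quad f_4(a,A)=2A.
\]

\begin{Prop}
\label{prop:step}
If both inputs have profile $(a,A,b,B)$ with constants $(\kappa,\epsilon)$, then the output of rule $(i,j)$ has profile
\[
\big(f_i(a,A),\,f_j(a,A),\,f_{5-j}(b,B),\,f_{5-i}(b,B)\big)
\]
with constants $(3\kappa^2,\epsilon)$.
\end{Prop}
\begin{IEEEproof}
Let $u,u'$ be the inputs. The event $\{u+u'\ge i\}$ is the union of the events $\{u\ge l,\ u'\ge l'\}$ with $l,l'\in\{0,1,2\}$ and $l+l'=i$. There are at most three of them, and by independence each has $\PP_0$-probability at most $\kappa^2\epsilon^{f_i(a,A)}$. The same argument for $2-u$ and $2-u'$ gives $\PP_1(u+u'<i)\le3\kappa^2\epsilon^{f_{5-i}(b,B)}$. Apply these two bounds at $i$ and at $j$.
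\end{IEEEproof}

Our strategy rests on the following four steps, which multiply a profile by $7$:
\begin{equation}
\begin{split}
(2,3,4,7)&\xrightarrow{(1,3)}(2,5,7,14)\xrightarrow{(2,3)}(4,7,14,21)\\
&\xrightarrow{(2,4)}(7,14,14,35)\xrightarrow{(2,3)}(14,21,28,49).
\end{split}
\label{eq:cycle}
\end{equation}

\begin{Theorem}
\label{thm:ach}
Let $(M,\D)=(2,3)$. There is an integer $k_0$, depending only on $Q_0$ and $Q_1$, such that for every $N=2^k$ with $k>k_0$ some strategy satisfies
\[
\log P_N^{-1}\ge 7^{\lfloor (k-k_0-1)/4\rfloor}.
\]
\end{Theorem}
\begin{IEEEproof}
Since $Q_0\neq Q_1$, the leaves can make binary decisions whose two error probabilities sum to less than $1$. Under this condition, using the unit-threshold likelihood-ratio test at every level drives both error probabilities to zero~\cite{Binary}. Put $\epsilon_0=1/18$, and let $k_0$ be a level at which both are at most $\epsilon_0^7$. Encoded as $0$ or $2$, the decisions at that level have profile $(2,3,4,7)$ with constants $(1,\epsilon_0)$.

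From there on, use the rules in~\eqref{eq:cycle} periodically. Suppose that after $n$ periods the profile is $(2,3,4,7)$ with constants $(1,\epsilon_n)$. By Proposition~\ref{prop:step}, one more period gives $(14,21,28,49)$ with constants $(3^{15},\epsilon_n)$. This implies the profile $(2,3,4,7)$ with constants $(1,\epsilon_{n+1})$, where $\epsilon_{n+1}=3^8\epsilon_n^7$. As $9\epsilon_{n+1}\le(9\epsilon_n)^7$, we have $\epsilon_n\le2^{-7^n}$.

After $n=\lfloor(k-k_0-1)/4\rfloor$ periods, each remaining relay agent forwards its first input. The root decides $H_1$ if its first input is $2$, and $H_0$ otherwise. Both error probabilities are at most $\epsilon_n$.
\end{IEEEproof}

\begin{Rem}
Rule $(2,3)$ is majority voting in which ties are reported. Used at every level, it generates the Fibonacci pairs $(2,3),(3,5),(5,8),\ldots$, which asymptotically grow by a factor $6.854\ldots$ every four levels. The two asymmetric rules in~\eqref{eq:cycle} raise this factor to $7$.
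\end{Rem}

\section{Asymptotic Optimality}
\label{sec:opt}

In this section, we show that no strategy improves on the rate of Theorem~\ref{thm:ach}. We first give a step-wise bound for a geometric problem, and then transfer it to error probabilities.

\subsection{Shapes and Their Step-wise Growth}

A \emph{shape} is a tuple $X=(a,A,b,B)$ with $0\le a\le A$ and $0\le b\le B$. Its region is
\[
L=([0,a]\times[0,B])\cup([0,A]\times[0,b]).
\]
Its \emph{corners} are $(a,B)$ and $(A,b)$, and its \emph{marked points} are $(0,B)$, $(a,b)$, and $(A,0)$. One point is \emph{strictly below} another if both of its coordinates are smaller. A point with positive coordinates lies in $L$ exactly when no marked point is strictly below it.

The region consists of a central rectangle and two arms, with areas
\[
m=ab,\qquad p=a(B-b),\qquad q=(A-a)b.
\]
We use four measures of its size:
\[
S=m+p+q,\quad T=S-\min\{m,p,q\},\quad F=aB+Ab=S+m,\quad G=AB.
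\]
Note that $T=\max\{aB,Ab,p+q\}$. All four measures are nondecreasing in each entry of $X$. This is immediate except for the dependence of $T$ on $a$ and $b$. There it follows because $p+q$ is affine in $a$ and equals $Ab$ at $a=0$, and similarly for $b$.

Let $X_1,X_2$ be shapes, whose associated quantities carry subscripts. A point with nonnegative coordinates is \emph{feasible} for them if none of the nine sums of a marked point of $X_1$ and a marked point of $X_2$ is strictly below it. A shape is feasible if both its corners are.

\begin{Lem}
\label{lem:cover}
If $(x,y)$ is feasible, then the interior of $[0,x]\times[0,y]$ is covered by $L_1$ and $(x,y)-L_2$. The same holds with the indices exchanged. Every feasible shape satisfies $T\le S_1+S_2$.
\end{Lem}
\begin{IEEEproof}
Suppose that an interior point $z$ is not covered. Then a marked point of $X_1$ is strictly below $z$, and a marked point of $X_2$ is strictly below $(x,y)-z$. Their sum contradicts feasibility.

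For a feasible shape, it follows that $aB$ and $Ab$ are at most $S_1+S_2$. Moreover, up to boundaries, the arm $[0,a]\times[b,B]$ is covered by $L_1\cap\{y\ge b\}$ and a rotated copy of $L_2\cap\{x\le a\}$. The other arm is covered by $L_2\cap\{x\ge a\}$ and a rotated copy of $L_1\cap\{y\le b\}$. Adding the areas gives $p+q\le S_1+S_2$.
\end{IEEEproof}

Put $\mu=\sqrt7$. We call a shape \emph{admissible at scale} $\gamma>0$ if
\[
S\le7\mu\gamma,\qquad T\le14\gamma,\qquad S+2T\le17.4\mu\gamma,
\]
and at least one of the following holds:
\begin{alignat*}{3}
&\text{the shape is \emph{thin}:}\qquad& F&\le24.5\gamma,\qquad& S+F&\le16\mu\gamma;\\
&\text{the shape is \emph{thick}:}& G&\le22.4\gamma,& G+T&\le35\gamma.
\end{alignat*}
Any shape that is entrywise at most an admissible shape is admissible at the same scale. In~\eqref{eq:cycle}, the first tuple is admissible and thick at scale $1$, and the second is admissible and thin at scale $\mu$.

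\begin{Prop}
\label{prop:main}
If $X_1$ and $X_2$ are admissible at scale $\gamma$, then every shape that is feasible for them is admissible at scale $\mu\gamma$.
\end{Prop}

We prove this proposition in the Appendix.

\subsection{Asymptotic Convergence Rate}

\begin{Theorem}
\label{thm:conv}
Let $(M,\D)=(2,3)$ and $K<\infty$. There is a constant $C$, depending only on $K$, such that every strategy on the tree of height $k$ with $\alpha,\beta<1/2$ satisfies
\[
\log\frac{1-\alpha}{\alpha}\cdot\log\frac{1-\beta}{\beta}\le C\,7^{k/2}.
\]
\end{Theorem}
\begin{IEEEproof}
Because $K<\infty$, the two hypotheses give probability zero to the same messages, and we discard those. For a message $u$ of a given agent, let
\[
\hat c(u)=\left(\log\frac{\max_v\PP_0(v)}{\PP_0(u)},\ \log\frac{\max_v\PP_1(v)}{\PP_1(u)}\right),
\]
where $v$ ranges over that agent's messages. Let $u_h$ be a most likely message under $H_h$, and write $\hat c(u_0)=(0,B)$ and $\hat c(u_1)=(A,0)$. If $u_0\ne u_1$ and there is a third message $u$, let $(a,b)$ be the coordinatewise minimum of $\hat c(u)$ and $(A,B)$. Otherwise let $(a,b)=(A,B)$. We call $(a,A,b,B)$ the shape of the agent. By construction:
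\begin{itemize}
\item[(i)] each marked point is coordinatewise at least $\hat c(u)$ for some message $u$;
\item[(ii)] no $\hat c(u)$ is strictly below a corner.
\end{itemize}

For an agent at level $l$, we have $\PP_0(u_0)\ge1/3$. The data-processing inequality therefore gives $\frac13\log\PP_1(u_0)^{-1}-1\le2^lK$, and similarly for $u_1$. Hence all entries of the agent's shape are at most $h_l:=3(2^lK+1)$. In particular, the shapes of the leaves are admissible at scale $\gamma_0=h_0^2$.

Suppose that all shapes at level $l-1$ are admissible at scale $\gamma_{l-1}$, and consider an agent at level $l$ with shape $X$. Given the inputs $(u,u')$, it sends some message $v$ with probability at least $1/3$. Each child's most likely message under either hypothesis has probability at least $1/3$. Since $\log27<5$, we obtain
\[
\hat c(v)\le\hat c(u)+\hat c(u')+(5,5).
\]
Let $X'$ be obtained from $X$ by replacing every entry $x$ with $\max\{x-5,0\}$. By (i) for the children and (ii) for the agent, $X'$ is feasible for the shapes of the children. By Proposition~\ref{prop:main}, it is admissible at scale $\mu\gamma_{l-1}$.

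On shapes with entries at most $h_l$, each of $S,T,F,G$ is $4h_l$-Lipschitz in the maximum norm. Passing from $X'$ to $X$ thus adds at most $60h_l$ to the left side of any admissibility inequality. Each right side has a coefficient of at least $14$, so $X$ is admissible at scale
\[
\gamma_l=\mu\gamma_{l-1}+5h_l.
\]
Since $\mu>2$, this recursion gives $\gamma_k=O(\mu^k)$.

At the root, the shape is $(A,A,B,B)$ with $A=\log\frac{1-\alpha}{\alpha}$ and $B=\log\frac{1-\beta}{\beta}$. Hence $AB=T\le14\gamma_k$, as claimed.
\end{IEEEproof}

\begin{Cor}
\label{cor:main}
Let $(M,\D)=(2,3)$ and $0<K<\infty$, and let $P_N^*$ be the infimum of $P_N$ over all strategies. Then
\[
\log (P_N^*)^{-1}=\Theta(N^{\log_{16}7}).
\]
\end{Cor}
\begin{IEEEproof}
For $N=2^k$ we have $7^{k/4}=N^{\log_{16}7}$, so the lower bound is Theorem~\ref{thm:ach}. Theorem~\ref{thm:conv} gives $\log\max\{\alpha,\beta\}^{-1}\le1+\sqrt C\,7^{k/4}$, and this holds trivially if $\max\{\alpha,\beta\}\ge1/2$. Finally, $P_N\ge\min\{\pi_0,\pi_1\}\max\{\alpha,\beta\}$.
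\end{IEEEproof}

\section{Error Probability Bounds: Myopic Bayesian Agents}

In this section, $M\ge2$ and $\D\ge2$ are arbitrary. We write $\ell(z)=\log(\PP_1(z)/\PP_0(z))$ for a message or an input vector $z$ of positive probability.

Let $\Lambda\ge0$. A strategy is \emph{$\Lambda$-saturating} if every relay agent has a message $u^+$ that it sends whenever its input has $\ell>\Lambda$, and a message $u^-$ that it sends whenever its input has $\ell<-\Lambda$. The rules are otherwise unrestricted.

This class contains the myopic Bayesian agents. The expected utility of an action is affine in the posterior probability of $H_1$. If there are finitely many actions, and actions with identical payoffs are identified, then one action is the unique optimum for all sufficiently large $\ell$, and one for all sufficiently negative $\ell$. When the utilities come from a fixed finite list, a single $\Lambda$ serves all agents and all $N$.

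Write $c_h(z)=\log\PP_h(z)^{-1}$, so that $\ell=c_0-c_1$. Below, $C$ denotes constants depending only on $M$, $\D$, and $\Lambda$.

\begin{Lem}
\label{lem:sat}
Consider a relay agent in a $\Lambda$-saturating strategy, and suppose that all messages of its children have $|\ell|\le w$. Then every message $u$ of this agent and every input vector $z$ satisfy
\[
\ell(u)\le\max\{c_0(z),\,c_1(z)+w\}+C.
\]
The same bound holds for $-\ell(u)$, with $c_0$ and $c_1$ exchanged.
\end{Lem}
\begin{IEEEproof}
We may assume that $u=u^+$ and that some input has $\ell>\Lambda$, since otherwise $\ell(u)\le\Lambda$. Let $z^*$ consist of a most likely message of each child under $H_1$. Each of these messages has $c_0\le w+\log\D$ and $\ell\ge-\log\D$. Consider changing one coordinate of an input to agree with $z^*$. This does not increase $c_1$, it increases $c_0$ by at most $w+\log\D$, and it decreases $\ell$ by at most $w+\log\D$.

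Suppose that $\ell(z^*)>\Lambda$. Move from $z$ to $z^*$ one coordinate at a time, and let $z'$ be the first input with $\ell>\Lambda$. Either $z'=z$, or its predecessor has $c_0\le c_1(z)+\Lambda$, in which case $c_0(z')\le c_1(z)+\Lambda+w+\log\D$. The claim follows from $\ell(u^+)\le c_0(u^+)\le c_0(z')$.

Suppose instead that $\ell(z^*)\le\Lambda$. Among the inputs with $\ell>\Lambda$, start from one that is most likely under $H_1$, and move to $z^*$ in the same way. The last input $z'$ with $\ell>\Lambda$ has $\ell(z')\le\Lambda+w+\log\D$. Therefore
\[
\PP_1(\ell>\Lambda)\le\D^M\PP_1(z')\le\D^{M+1}2^{\Lambda+w}\PP_0(u^+).
\]
The remaining inputs contribute at most $2^\Lambda\PP_0(u^+)$ to $\PP_1(u^+)$, so $\ell(u^+)\le w+C$.

Exchanging the hypotheses gives the bound on $-\ell(u)$.
\end{IEEEproof}

\begin{Theorem}
\label{thm:bayes}
Fix $M$, $\D$, and $\Lambda$, and suppose that the measurements have bounded log-likelihood ratio. With $\lambda_M$ as in~\eqref{eq:lambda}, all $\Lambda$-saturating strategies satisfy
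\[
\log P_N^{-1}=O(N^{\log_M\lambda_M}).
\]
\end{Theorem}
\begin{IEEEproof}
Let $w_k$ be the largest $|\ell(u)|$ over the messages at level $k$. Let $s_k$ be the largest value of $\min_u\max\{c_0(u),c_1(u)\}$ over the agents at level $k$. Both $w_0$ and $s_0$ are bounded independently of the strategy.

Up to an additive $\log\D$, each agent at level $k$ has a \emph{high} message with $(c_0,c_1)\le(w_k,0)$ and a \emph{low} message with $(c_0,c_1)\le(0,w_k)$. These are its most likely messages under $H_1$ and $H_0$. It also has a \emph{balanced} message with $(c_0,c_1)\le(s_k,s_k)$. Moreover, for any agent at level $k+1$ and any input $z$, some output $u$ has $c_h(u)\le c_h(z)+\log\D$ for both $h$.

Let $M=2r-1$. Apply the last observation and Lemma~\ref{lem:sat} to an input with $r$ high and $r-1$ low messages, and to the input with high and low exchanged. We obtain $w_{k+1},s_{k+1}\le rw_k+C$.

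Let $M=2r$. An input with $r$ high and $r$ low messages gives $s_{k+1}\le rw_k+C$. An input with $r$ high messages, $r-1$ low messages, and one balanced message, together with its counterpart with high and low exchanged, gives $w_{k+1}\le rw_k+s_k+C$. Since $\lambda_M^2=r\lambda_M+r$,
\[
\lambda_Mw_{k+1}+s_{k+1}\le\lambda_M(\lambda_Mw_k+s_k)+C.
\]

In both cases $w_k$ and $s_k$ are $O(\lambda_M^k)$. The bound on $s_{k+1}$ does not use saturation at level $k+1$, so it also applies to the root. Each decision of the root is wrong under one hypothesis. Hence $P_N\ge\min\{\pi_0,\pi_1\}2^{-s_k}$ for $k=\log_MN$.
\end{IEEEproof}

Next we show that the exponent in Theorem~\ref{thm:bayes} cannot be lowered.

\begin{Prop}
Suppose that the priors are equal and that the measurements are binary, with both error probabilities equal to $\alpha_0\in(0,3^{-2M})$. Let each agent earn $1$ for a correct guess, $0$ for a wrong guess, and $2/3$ for abstaining, except that the root must guess. Then myopic Bayesian agents achieve $\log P_N^{-1}=\Theta(N^{\log_M\lambda_M})$.
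\end{Prop}
\begin{IEEEproof}
Encode the guesses as $\pm1$ and abstention as $0$. The leaves report their measurements. By symmetry and induction, a message $u$ at level $k$ has log-likelihood ratio $u\ell_k$, where $\ell_k\ge\ell_0>1$, and each relay agent sends the sign of the sum of its inputs. For odd $M$ this is the majority rule, for which the claimed rate follows from \cite[Corollary 1]{ZCPMH} because $\alpha_0\binom{M}{\lambda_M}<1$.

Let $M=2r$ and $\lambda=\lambda_M$. Put $\theta=r/\lambda\in(1/2,1)$, so that $\lambda=r+\theta$, and put $\epsilon=3^{2M}\alpha_0<1$. We claim that an agent at level $k$ using the sign rule guesses wrongly with probability at most $3^{-2M}\epsilon^{\lambda^k}$, and abstains with probability at most $3^{-M}\epsilon^{\theta\lambda^k}$. This holds for $k=0$.

If it holds for $k$, then an input with $i$ wrong guesses and $j$ abstentions has probability at most
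\[
3^{-M(2i+j)}\epsilon^{(i+\theta j)\lambda^k}.
\]
A wrong output requires $2i+j\ge M+1$, which implies $i+\theta j\ge r+\theta=\lambda$. A tie requires $2i+j=M$, which implies $i+\theta j\ge r=\theta\lambda$. Summing over at most $3^M$ inputs proves the claim for $k+1$.

The root errs only if the sign of its input sum is wrong or zero. This gives the lower bound on $\log P_N^{-1}$, and Theorem~\ref{thm:bayes} gives the upper bound.
\end{IEEEproof}

\begin{Rem}
For $M=2$ we have $\lambda_2=(1+\sqrt5)/2$ and $\lambda_2^4<7$. Under the assumptions of Theorem~\ref{thm:bayes}, no fixed number of actions lets myopic agents match the ternary strategy of Section~\ref{sec:ach}. There is no conflict with the large-alphabet rates in~\cite{ZCPMH}, whose counting agents are not $\Lambda$-saturating for any fixed $\Lambda$.
\end{Rem}

\section{Concluding Remarks}

For measurements with finite divergences, we have shown that the optimal learning exponent of the binary tree with ternary messages is $\log_{16}7$. For measurements with bounded log-likelihood ratio, we have found the largest exponent that myopic agents with fixed finite action sets can reach on any $M$-ary tree.

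We have not determined the optimal exponent for other pairs $(M,\D)$. Lemma~\ref{lem:cover} suggests a route for larger alphabets on the binary tree, but our invariant family is specific to three symbols. It would be interesting to know whether the optimal exponent is always attained by a periodic strategy in which the agents at each level share one rule.

\appendix[Proof of Proposition~\ref{prop:main}]

By homogeneity, take $\gamma=1$. Let $X=(a,A,b,B)$ be feasible. Lemma~\ref{lem:cover} gives $T\le14\mu$. It remains to prove
\begin{equation}
S\le49,\qquad S+2T\le121.8,
\label{eq:base}
\end{equation}
together with one of
\begin{align}
F&\le24.5\mu,& S+F&\le112,\label{eq:thin}\\
G&\le22.4\mu,& G+T&\le35\mu.\label{eq:thick}
\end{align}
The numerical comparisons below use only $2.6457<\mu<2.6458$. If $ab=0$, then $S=T=F\le14\mu$, so~\eqref{eq:base} and~\eqref{eq:thin} hold. We assume from now on that $a,b>0$.

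\subsection{Preliminaries}

Throughout, $\{i,j\}=\{1,2\}$, $\sigma=a_1+a_2$, and $\tau=b_1+b_2$. A point $(x,y)$ with positive coordinates is feasible exactly when the following hold for both choices of $i$:
\begin{align}
&x\le A_1+A_2\ \text{ and }\ y\le B_1+B_2,\label{eq:f0}\\
&(x\le a_i\text{ or }y\le b_i+B_j)\ \text{ and }\ (y\le b_i\text{ or }x\le a_i+A_j),\label{eq:f1}\\
&x\le A_i\ \text{ or }\ y\le B_j,\label{eq:f2}\\
&x\le\sigma\ \text{ or }\ y\le\tau.\label{eq:f3}
\end{align}
Every point of $L$ is feasible. We may relabel $X_1$ and $X_2$, exchange the two coordinates in all three shapes, or enlarge $X$ to another feasible shape. Write $R(x,y)=[0,x]\times[0,y]$. We use three facts.

\emph{Fact 1.} If a marked point $z$ of $X_i$ is strictly below a feasible point $z'$, then $z'-z\in L_j$. In particular, the rectangle between $z$ and $z'$ has area at most $T_j\le14$. This follows directly from the definition of feasibility.

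\emph{Fact 2.} By Lemma~\ref{lem:cover}, the area of $R(a,B)\setminus L_j$ is at most that of $L_i\cap\{x\le a\}$. In particular, if both numbers $\Delta_i:=A_i-a$ are nonnegative, then
\begin{equation}
aB\le S_1+S_2-\Delta_1b_1-\Delta_2b_2.
\label{eq:delta}
\end{equation}

\emph{Fact 3.} Call a feasible point $(x,y)$ \emph{peripheral} if $x\le\max\{a_1,a_2\}$ or $y\le\max\{b_1,b_2\}$. For such a point, $xy\le T_1+T_2$, and $R(x,y)\setminus L_i$ has area at most $14$ for each $i$.

To see this, suppose that $0<x\le a_1$, the other cases being symmetric. Cut $R(x,y)$ at height $\min\{y,B_1\}$. The lower piece lies in $L_1$. By Fact 1, the upper piece, if any, lies in $L_2$ once translated to the origin. The pieces have areas at most $T_1$ and $T_2$, and stacking them in either order gives $R(x,y)$.

\subsection{At Least One Corner Is Peripheral}

Admissibility gives $S_i+T_i\le12.2\mu$. By Lemma~\ref{lem:cover} and Fact 3,
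\[
F\le S_1+S_2+T_1+T_2\le24.4\mu.
\]
It follows that~\eqref{eq:base} and~\eqref{eq:thin} hold whenever
\begin{equation}
S\le7\mu+28.
\label{eq:easy}
\end{equation}
In turn,~\eqref{eq:easy} holds if $L\setminus L_i$ has area at most $28$ for some $i$. By Fact 3, this is so when both corners are peripheral.

Suppose that only one is. By symmetry, we may assume that it is $(A,b)$ and that $b_1\le b_2$. Then $A\ge a>\max\{a_1,a_2\}$, and therefore $b\le b_2<B$. If $b<b_1$, we raise $b$ to $b_1$, which preserves~\eqref{eq:f0}--\eqref{eq:f3}. Thus $b_1\le b\le b_2$.

If $B\le B_1$, the part of $L\setminus L_1$ above height $b$ lies in $[a_1,a]\times[b_1,B]$. Facts 1 and 3 then give~\eqref{eq:easy}. We may therefore assume that $B>B_1$. By~\eqref{eq:f2} we have $a\le A_2$, so $m=ab\le A_2b_2\le14$. Three further cases lead to~\eqref{eq:easy}.
\begin{itemize}
\item If $a>A_1$, then $B\le B_2$ by~\eqref{eq:f2}. Hence $R(a,B)\setminus L_2$ lies in $[a_2,a]\times[b_2,B]$, and Facts 1 and 3 apply.
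\item If $a>\sigma$, then $B\le\tau$ by~\eqref{eq:f3}. Hence $R(a,B)\setminus L_2$ has area at most $ab_1\le14$, and Fact 3 applies to the other corner.
\item If $b>b_1$, then $A\le a_1+A_2$ by~\eqref{eq:f1}, so $R(A,b)\setminus L_2$ has area at most $a_1b$. By Fact 2, $R(a,B)\setminus L_2$ has area at most $a_1B_1+(a-a_1)b_1$. The total is at most $a_1B_1+ab\le28$.
\end{itemize}

We are left with $b=b_1$ and $a\le\min\{A_1,A_2,\sigma\}$. Here $F\le S+14$, so~\eqref{eq:base} implies~\eqref{eq:thin}, and it suffices to prove~\eqref{eq:base}.

Suppose that $X_1$ and $X_2$ are both thin. By~\eqref{eq:f0},
\[
q\le(\Delta_1+\Delta_2+a)b\le\Delta_1b_1+\Delta_2b_2+m_1+m_2.
\]
Adding~\eqref{eq:delta} gives $S\le F_1+F_2\le49$. Also,
\[
S+2T\le\sum_i(F_i+S_i)+\sum_iS_i\le46\mu<121.8.
\]

Suppose instead that $X_i$ is thick. From $B\le B_i+b_j$ and $A\le A_i+A_j$ we get
\[
S=aB+(A-a)b\le aB_i+A_ib+A_jb_j\le G_i+T_i+14\le49.
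\]
The same estimate gives $p+q=S-ab\le aB_i+(A_i-a)b+14\le G_i+14$. Moreover, $aB\le aB_i+ab_j\le G_i+14$ and $Ab\le28$. Hence $T\le36.4$, and~\eqref{eq:base} follows.

\subsection{Neither Corner Is Peripheral: Reduction to One Shape}

By~\eqref{eq:f1}, we now have $A\le a_i+A_j$ and $B\le b_i+B_j$ for both $i$.

We first note that $S\le43.1$ is sufficient. It implies~\eqref{eq:base}. If $m\le21.7$, it also implies~\eqref{eq:thin}. If $m>21.7$, then $p+q<21.4$, so $G=S+pq/m<48.4$ and~\eqref{eq:thick} holds.

Suppose that $b>\min\{B_1,B_2\}$, and label the shapes so that $B_2\le B_1$. Then $A\le A_1$ by~\eqref{eq:f2}.
\begin{itemize}
\item Let $X_1$ be thick. The part of $L$ above height $B_1$ has width at most $A_2$ by~\eqref{eq:f2}, and height at most $b_2$. Hence $S\le G_1+14\le36.4$.
\item Let $X_1$ be thin. The part of $L\setminus L_1$ with $x>a_1$ lies in $(a_1,b_1)+L_2$ by Fact 1. The part with $x\le a_1$ has area at most $m_1$, because $B\le b_1+B_1$. Hence $S\le F_1+S_2<43.1$.
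\end{itemize}
The case $a>\min\{A_1,A_2\}$ is symmetric. We may thus assume that $a\le A_i$ and $b\le B_i$ for both $i$.

Suppose next that $b>\tau$, so that $A\le\sigma$ by~\eqref{eq:f3}. Label the shapes so that $B_1\le B_2$. Cutting $L$ at height $B_1$ gives
\[
S\le\sigma B_1+ab_2\le a_1B_1+a_2B_2+A_2b_2\le42.
\]
The case $a>\sigma$ is symmetric.

Put $\xi_i=A_i-a_i$, $\eta_i=B_i-b_i$, $\xi=\min_i\xi_i$, and $\eta=\min_i\eta_i$. In all remaining cases, $X$ is entrywise at most the shape given by
\begin{equation}
a=\min\{A_1,A_2,\sigma\},\quad A=\sigma+\xi,\quad b=\min\{B_1,B_2,\tau\},\quad B=\tau+\eta.
\label{eq:central}
\end{equation}
This shape is feasible by~\eqref{eq:f0}--\eqref{eq:f3}, so we may assume that it is $X$.

\subsection{The Remaining Shape}

\emph{Step 1: $p+q\le28$.} If $a=\sigma$ and $b=\tau$, then $p+q=\sigma\eta+\xi\tau\le\sum_i(p_i+q_i)\le28$.

If $b=B_i$ for some $i$, then $p\le ab_j\le14$. Likewise, if $a=A_i$ for some $i$, then $q\le14$. This settles the case where both occur.

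Up to symmetry, the only other case is $a=\sigma$ and $b=B_1$. There
\[
p+q\le\sigma b_2+\xi_1b_1+\xi_2\eta_1=(p_1+q_1)+A_2b_2-(A_2-\sigma)(\tau-B_1)\le28,
\]
because both factors of the last product are nonnegative by~\eqref{eq:central}.

If $m\le18$, Step 1 gives $S\le46$ and $F\le64$, so~\eqref{eq:base} and~\eqref{eq:thin} hold. Assume henceforth that $m>18$ and, by symmetry, that $p\ge q$. Put $d=A-a$ and $t=d/a=q/m$. Then
\[
q\le14,\qquad t<7/9,\qquad T=m+p=aB,\qquad G=(1+t)T.
\]

\emph{Step 2: proof of~\eqref{eq:thick}.} It suffices to show that
\begin{equation}
(2+t)T\le35\mu,
\label{eq:GT}
\end{equation}
since then $G\le35\mu(1+t)/(2+t)\le22.4\mu$. For $t\le1/2$, this follows from $T\le14\mu$. For $t\ge9/13$, Step 1 gives $T\le28+q(1/t-1)\le14(1+1/t)$, and hence
\[
(2+t)T\le14(t+3+2/t)<92.2<35\mu.
\]

Let $1/2<t<9/13$, and put $\theta=2-1/t\in(0,5/9)$. Lower each $B_i$ to $b_i+\eta$, and denote the measures of the resulting admissible shapes by $\tilde S_i$ and $\tilde T_i$. Then $\tilde S_i=A_ib_i+a_i\eta$, and $\delta_i:=\tilde S_i-\tilde T_i\le a_i\min\{b_i,\eta\}$. Since $T=a(\tau+\eta)$,
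\[
E:=\tilde S_1+\tilde S_2-T=\Delta_1b_1+\Delta_2b_2+(\sigma-a)\eta.
\]
All three terms are nonnegative, and $\Delta_i\ge d-a_j$. We claim that $E\ge\theta_1\delta_1+\theta_2\delta_2$ for some $\theta_1,\theta_2\ge0$ with sum $\theta$.
\begin{itemize}
\item Suppose that $a_i\ge d$ for some $i$. Then $\Delta_i+\sigma-a\ge a_i+d-a\ge\theta a_i$, because $(1-\theta)a_i=(a-d)a_i/d\ge a-d$. Hence $E\ge\theta\delta_i$.
\item Suppose that $a_1,a_2<d$. Take $\theta_1=(d-a_2)/d$ and $\theta_2=((d-a_1)+(\sigma-a))/d$. Then $E\ge\theta_1d\,b_1+\theta_2d\min\{b_2,\eta\}\ge\theta_1\delta_1+\theta_2\delta_2$.
\end{itemize}
By admissibility,
\[
\tilde S_i-\theta_i\delta_i=\Big(1-\frac{3\theta_i}{2}\Big)\tilde S_i+\frac{\theta_i}{2}(\tilde S_i+2\tilde T_i)\le(7-1.8\theta_i)\mu.
\]
Thus $T\le(14-1.8\theta)\mu$. This proves~\eqref{eq:GT}, because
\[
(2+t)(14-1.8\theta)-35=\frac{(2t-1)(5.2t-3.6)}{t}\le0.
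\]

\emph{Step 3: proof of~\eqref{eq:base} when $T\le35.67$.} It suffices to show that $S\le49$. Suppose that $S>49$. Then $q=S-T>13.33$ and $m\le T-q<22.34$, so $t>0.596$. From $T\ge m+q$ we get $S\le T(1+2t)/(1+t)$. The function $(1+t)(2+t)/(1+2t)$ is increasing for $t\ge1/2$ and exceeds $1.89$ at $t=0.596$. Consequently,
\[
(2+t)T>49\cdot1.89=92.61>35\mu,
\]
which contradicts~\eqref{eq:GT}.

\emph{Step 4: proof of~\eqref{eq:base} when $T>35.67$.} For each $i$, the part of $L$ outside $R(A_i,B_i)$ has area at most $ab_j+a_jb\le F_j$. Therefore $S\le G_i+F_j$. Similarly, $T=aB\le G_i+14$.

Suppose that $X_i$ is thick, so that $T\le36.4$. If $X_j$ is thin, then $S\le22.4+24.5<49$. If both shapes are thick, choose $i$ with $T_i\ge T_j$. Then $S\le G_i+2T_j\le G_i+T_i+14\le49$. In either case~\eqref{eq:base} holds.

Finally, suppose that both shapes are thin. If $b_i>2b_j$ for some $i$, then Fact 2 and $a\le\sigma$ give
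\[
T\le S_i+a_jB_j+a_ib_j\le S_i+14+\frac{m_i}{2}=14+\frac{S_i+F_i}{2}\le14+8\mu<35.67,
\]
a contradiction. Hence $b_i\le2b_j$ for both $i$. Since $b\le\tau$ and $d\le a_i+\Delta_j$,
\[
q\le d\,b_1+d\,b_2\le m_1+m_2+\Delta_2b_1+\Delta_1b_2\le m_1+m_2+2(\Delta_1b_1+\Delta_2b_2).
\]
Combining this with~\eqref{eq:delta}, we obtain
\[
S+T=2T+q\le\sum_i(S_i+F_i)\le32\mu.
\]
Therefore $S<32\mu-35.67<49$ and $S+2T\le46\mu<121.8$. This proves~\eqref{eq:base} and completes the proof of Proposition~\ref{prop:main}.\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{Tay}
W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``Bayesian detection in bounded height tree networks,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~10, 2009.

\bibitem{Binary}
Z.~Zhang, A.~Pezeshki, W.~Moran, S.~D. Howard, and E.~K.~P. Chong, ``Error probability bounds for balanced binary relay trees,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. arXiv:1105.1187.

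\bibitem{KM}
Y.~Kanoria and A.~Montanari, ``Subexponential convergence for information aggregation on regular trees,'' 2011. arXiv:1104.2939.

\bibitem{MS}
E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, 1956.

\bibitem{ZCPMH}
Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, W.~Moran, and S.~D. Howard, ``Learning in hierarchical social networks,'' 2012. arXiv:1206.0652.

\bibitem{GP}
N.~Guglielmi and V.~Protasov, ``Exact computation of joint spectral characteristics of linear operators,'' \emph{Found. Comput. Math.}, vol.~13, 2013.

\end{thebibliography}

\end{document}
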